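\documentclass[letter]{jpsj2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\clip}{\mathop{\rm clip}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}[1][Proof]{\par\smallskip\noindent{\it #1.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{Parallel Dynamics of Continuous Hopfield Model with Static Random Fields Can Reproduce Every First-Order Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\abst{
We prove that the memoryless dynamics $\sigma(t+1)=f(J\sigma(t)+\theta)$ of the continuous Hopfield model is universal among first-order algorithms.
Take any algorithm made of a fixed number of multiplications by the Hebbian matrix and sitewise Lipschitz operations, with unrestricted memory; approximate message passing is an example.
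At every loading rate there is a single smooth transfer function for which the large network reproduces the trajectory of this algorithm to any prescribed mean-square accuracy, after a finite delay and up to known scale factors.
The construction needs an external field.
This field is static, takes finitely many values, and depends only on the neuron's own input and on private random numbers.
As a consequence, at every loading rate below one, a good enough cue supplied through the field is corrected to arbitrarily small error for any prescribed number of steps.
The only storage used is the Onsager reaction term.
The reproduction is transient, and no efficiency is claimed.
}
\kword{continuous Hopfield model, parallel dynamics, Onsager reaction term, first-order algorithms, approximate message passing, non-monotonic transfer function}

\begin{document}
\maketitle

Many inference algorithms in information theory alternate two operations: multiplication by a large random matrix, and a nonlinear function applied at each site.
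Multiuser detection for code-division multiple access (CDMA), compressed sensing and associative recall are all carried out in this way.
In the simplest algorithms a site has no memory.
Its past output nevertheless returns to it through the couplings.
This retarded self-interaction, or Onsager reaction term, is usually regarded as their defect, and the best known algorithms store past outputs in order to subtract it.

The reaction term has been studied most closely in the Hopfield model \cite{Hopfield}.
Gardner {\it et al.} computed the first steps of its parallel dynamics \cite{Gardner}.
Amari and Maginu, and later Okada, developed the statistical neurodynamics (SND), which leaves the term out \cite{Amari,Okada}.
Mimura applied the generating functional analysis (GFA) to continuous neurons with an arbitrary transfer function.
He found that the SND is what remains of the GFA when the term is dropped, and he pointed to belief-propagation-based algorithms as a further application \cite{Mimura}.
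Morita found that non-monotonic transfer functions improve recall \cite{Morita}.
For versions of his leaky dynamics, Yoshizawa {\it et al.} estimated a capacity of about $0.40$ \cite{Yoshizawa}, and Kabashima and Mimura obtained about $0.36$ \cite{KM}.

Kabashima, and Tanaka and Okada, derived CDMA detectors that cancel the reaction term \cite{Kabashima,TO}.
Donoho {\it et al.} introduced approximate message passing (AMP), and reported that iterative thresholding without the correction falls short even when optimally tuned \cite{DMM}.
Celentano {\it et al.}, and Montanari and Wu, showed that AMP can simulate every first-order algorithm \cite{CMW,MW}.
Dudeja {\it et al.}, and Liu and Ma, obtained optimality and simulation results for rotationally invariant matrices \cite{DLM,LM}.
These are the results closest to ours, but there the simulating algorithm may use its whole history.
Williams {\it et al.} proved universal approximation for networks with random weights and learned biases \cite{Williams}.
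Their targets are functions on a space of fixed dimension, whereas here the target is an extensive vector that depends on the weights themselves.
To our knowledge, it has not been determined what the memoryless dynamics can compute when the transfer function is really arbitrary.

In this letter we answer this question for networks with static random external fields: they can compute everything that a first-order algorithm can.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~
\bigskip

The network has $N$ neurons and stores $p=\lfloor\alpha N\rfloor$ patterns with independent uniform components $\xi_i^\mu=\pm1$.
Let $X$ be the $p\times N$ matrix with entries $\xi_i^\mu/\sqrt N$, and let $J=X^{\sf T}X-(p/N)I$ be the Hebbian matrix with zero diagonal.
The updating rule is that of ref.~\citen{Mimura} with a static field:
\begin{equation}
\sigma_i(t+1)=f\Bigl(\sum_{j\ne i}J_{ij}\sigma_j(t)+\theta_i\Bigr),\qquad \sigma(0)=0. \label{eq:dyn}
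\end{equation}
The {\it input} is a vector
\begin{equation}
a=a^0+X^{\sf T}(X\beta+\nu). \label{eq:input}
\end{equation}
Here $a_i^0$ and $\beta_i$ are uniformly bounded, and the triples formed by $a_i^0$, $\beta_i$ and the $i$th column of $X$ are independent over $i$.
The noise $\nu$ is independent of them and has independent centered Gaussian entries of fixed variance, possibly zero.
A {\it cue of overlap} $m_0$ is the case $\beta=0$, $\nu=0$, where $a_i$ is $\xi_i^1$ flipped independently with probability $(1-m_0)/2$.
The case $a^0=0$ is the matched-filter output in CDMA and compressed sensing.

Each neuron also has private random numbers $\omega_i^1,\omega_i^2,\ldots$, which we call {\it tags}.
They are uniform on $[0,1]$ and independent of each other and of everything else.
A {\it first-order vector} is obtained from $a$ and the tag vectors by a finite, $N$-independent list of operations.
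Each operation either multiplies an earlier vector by $J$, or applies a Lipschitz function sitewise to any number of earlier vectors.
Gradient and proximal methods with separable penalties, leaky dynamics, and AMP with Lipschitz denoisers and deterministic reaction coefficients all produce such vectors.
We write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$.

\head{Theorem}
{\it Let $\alpha>0$ and $\varepsilon>0$, and let $z(0),\ldots,z(L)$ be first-order vectors.
There are a smooth compactly supported $f$, a field $\theta_i=\theta(a_i,\omega_i)$ with finitely many values, a delay $T$, and constants $\lambda_T,\ldots,\lambda_{T+L}>0$ with $\lambda_{T+L}=1$, all independent of $N$, such that eq.~(\ref{eq:dyn}) satisfies
\begin{equation}
\limsup_{N\to\infty}\E\,\bigl\|\sigma(T+s)/\lambda_{T+s}-z(s)\bigr\|^2\le\varepsilon\qquad(0\le s\le L).
\end{equation}
If $a_i=\pm1$, one can take $\theta_i=ha_i+\vartheta_i$, where $h$ is a constant and the $\vartheta_i$ are i.i.d.\ and independent of the patterns and the input.}

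\head{Corollary}
{\it For every $\alpha<1$ there is $m_*<1$ with the following property.
For a cue of overlap $m_0>m_*$ and any $\varepsilon>0$ and $L$, there are $f$, $T$ and a field $ha_i+\vartheta_i$ as above such that, at each time $T\le t\le T+L$, the limiting expected fraction of neurons with $\sgn\sigma_i(t)\ne\xi_i^1$ is at most $\varepsilon$.}
\par\medskip

The difficulty is storage.
The couplings return a neuron's output to it, but the echo can be read reliably only when few neurons are active.
Hence even one dense iterate cannot be stored directly.
We proceed in four stages.
Very sparse groups of neurons evaluate any first-order vector at their own sites (Lemma 2).
The results are collected, with vanishing error, on a set of small but {\it fixed} density (Lemmas 3 and 4).
These bits are packed into the fine digits of a much sparser group, which carries them through any other computation (Lemmas 5 and 6).
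Finally that group delivers the answer to a fixed fraction of all neurons, and the argument is repeated (Lemma 7).

Several devices are borrowed.
They are restricted isometry \cite{CT}, the spin echo \cite{Hahn}, recomputation in place of storage \cite{Savitch}, Hopfield's energy function \cite{Hopfield}, dithered modulo precoding \cite{THP}, and successive refinement of a residual \cite{LV,VST}.
The corollary simulates the projection rule \cite{PGD}.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~
\bigskip

We first collect what is needed about the disorder.
For a set $E$ of neurons, $|E|$ is its cardinality divided by $N$, called its density, and $P_E$ is the coordinate projection.
Matrices carry the operator norm.
Constants $C$ never depend on $N$.

The following facts are standard \cite{BS}.
The spectral measure of $J$ converges to the Marchenko--Pastur law shifted by $-\alpha$.
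This law has a continuous part, its only possible atom is at $-\alpha$, and its moments $m_k$ $(k\ge1)$ satisfy $m_2=m_3=\alpha$.
The trace $N^{-1}\tr J^k$ has mean $m_k+O(N^{-1})$ and variance $O(N^{-2})$.
The norm $\|X\|$ has bounded moments and converges to a constant.
For $\alpha<1$, the smallest nonzero eigenvalue of $X^{\sf T}X$ converges to $(1-\sqrt\alpha)^2$.
We also use the Hanson--Wright inequality \cite{RV}: if $\sqrt N y\in\mathbb R^p$ has independent centered uniformly sub-Gaussian entries of variance one, and $\|Z\|\le C$, then
$\Pr(|y^{\sf T}Zy-N^{-1}\tr Z|>\delta)\le2e^{-cN\min(\delta,\delta^2)}$.

\head{Lemma 1}
{\it For each $k_0$ there are events $\Omega_N$, determined by $X$ and $\nu$ and of probability tending to one, on which $\|J\|\le C$, $\|a\|\le C$, and
\begin{equation}
\|P_E(J^k-m_kI)P_E\|\le C|E|^{1/3} \label{eq:rip}
\end{equation}
for all $E$ and all $1\le k\le k_0$.
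Conditionally on $\Omega_N$, every moment of the entries of a first-order vector is bounded uniformly in $i$ and $N$.}

\pf
We include in $\Omega_N$ the conditions $\|X\|\le C$ and $\sum_\mu\nu_\mu^2\le CN$.
Fix $E$ with $|E|=s$.
Let $X_E$ consist of the columns in $E$, and put $Z=X_{E^c}X_{E^c}^{\sf T}$, which is independent of $X_E$.
We apply the Hanson--Wright inequality, with $\delta=Cs^{1/3}$, to $y=X_Ex$ for $x$ in a $1/4$-net of the Euclidean unit sphere.
There are at most $(9e/s)^{sN}\le\exp(C'Ns^{2/3})$ pairs $(E,x)$ of this size.
So, for large $C$ and with probability tending to one,
$\|X_E^{\sf T}Z^jX_E-(N^{-1}\tr Z^j)I\|\le C|E|^{1/3}$ for all $E$ and $j<k_0$.
By a rank bound, $N^{-1}\tr Z^j=N^{-1}\tr(XX^{\sf T})^j+O(s)$.

The $E\times E$ block of $(X^{\sf T}X)^k$ is $X_E^{\sf T}(Z+X_EX_E^{\sf T})^{k-1}X_E$, a fixed polynomial in the matrices $X_E^{\sf T}Z^jX_E$.
Hence the block of $J^k$ is within $Cs^{1/3}$ of a scalar that does not depend on $E$.
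Averaging over one-point sets shows that this scalar is $N^{-1}\tr J^k+O(N^{-1/3})$, which is $m_k+O(N^{-1/3})$ with probability tending to one.

For the moments, we run the same operations with neuron $i$ and its column $X_i$ deleted, and mark the results by a tilde.
Let $|\cdot|_2$ be the unnormalized Euclidean norm.
On $\Omega_N$ we have $|a_{-i}-\tilde a|_2\le C$, and
\begin{align*}
(Jz)_i&=X_i^{\sf T}\tilde X\tilde z+J_{i,-i}(z_{-i}-\tilde z),\\
(Jz)_{-i}-\tilde J\tilde z&=\tilde J(z_{-i}-\tilde z)+J_{-i,i}z_i .
\end{align*}
By induction, $|z_i|+|z_{-i}-\tilde z|_2$ is at most $C$ times the sum of $1$, $|X_i^{\sf T}(\tilde X\tilde\beta+\nu)|$ and finitely many terms $|X_i^{\sf T}\tilde X\tilde z'|$.
The vectors multiplying $X_i^{\sf T}$ are independent of $X_i$.
They have length $O(\sqrt N)$ whenever $\|\tilde X\|\le C$ and $\sum\nu_\mu^2\le CN$.
These terms are therefore sub-Gaussian on that event, which contains $\Omega_N$.
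\eop

From now on we condition on $\Omega_N$ with $k_0=6$.
This does not affect the theorem, because $f$ is bounded and $\E\|z(s)\|^4$ is bounded.
We put
\begin{equation}
M=J^3/\alpha=I+H,\qquad\kappa=m_6/\alpha^2-1>0 .
\end{equation}
Equation (\ref{eq:rip}) gives
\begin{equation}
\|P_EHP_E\|+\|P_E(M^2-(1+\kappa)I)P_E\|\le C|E|^{1/3}. \label{eq:ripM}
\end{equation}
In particular $\max_{i,j}|H_{ij}|\to0$.

Let $\|x\|_*=\limsup_N(\E\|x\|^2)^{1/2}$.
The limit $N\to\infty$ is always taken first, and terms that vanish in it are omitted.
A tag is {\it fresh} if it has not been used before.
A {\it fresh set of density} $q$ contains each neuron independently with probability $q$, as decided by a fresh tag.
We ignore the event that such a set has density above $2q$.
Its probability vanishes, and all vectors constructed below have norms bounded independently of $N$.

A {\it program} is a finite recursion
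\begin{equation}
x(t+1)=f_t(Mx(t),a,\omega),\qquad x(0)=0, \label{eq:prog}
\end{equation}
with sitewise Lipschitz functions $f_t$.
Consider the random vectors determined by $X$, $a$ and finitely many tags.
Among them, let $\cC$ be the $\|\cdot\|_*$-closure of the first-order vectors, and let $\cR\subset\cC$ be the closure of the final states of programs.
The main task is to prove $\cR=\cC$.
By Lemma 1, every $z\in\cC$ satisfies
\begin{equation}
\lim_{R\to\infty}\|z\,1_{\{|z|>R\}}\|_*=0. \label{eq:ui}
\end{equation}

We shall need discontinuous functions.
A {\it rule} is a finite sitewise composition of two kinds of operations, both of at most linear growth.
The first kind is a continuous function.
The second is $y\mapsto g(y+c\omega)$, where $c\ne0$, the tag $\omega$ is independent of $y$, and $g$ is a step function with finitely many jumps in each bounded interval.
The probability that $y+c\omega$ is within $\delta$ of a given jump is $O(\delta)$.
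Together with eq.~(\ref{eq:ui}), this shows that on given arguments from $\cC$ a rule can be approximated in $\|\cdot\|_*$ by Lipschitz functions.
Choosing first that function and then approximations of its arguments, we see that $\cC$ is closed under rules.
Likewise, if $x\in\cR$, then any rule applied to $(x,a,\omega)$ or to $(Mx,a,\omega)$ gives an element of $\cR$.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~
\bigskip

We begin with computation on sparse sets.
Call $z$ {\it nested} if
\begin{equation}
z=\varphi(Hz_1,\ldots,Hz_m,a,\omega), \label{eq:nested}
\end{equation}
where $\varphi$ is bounded and Lipschitz and the $z_l$ are nested of smaller depth; $m=0$ at depth zero.
Nested vectors are dense in $\cC$.
Indeed, $J=(\alpha M)^{1/3}$ is a uniform limit of polynomials in $H$, and all intermediate vectors can be truncated by eq.~(\ref{eq:ui}).

\head{Lemma 2}
{\it Let $z$ be nested and let $n$ be a large integer.
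There are a fresh set $B$ of density $1/n$ and finitely many bounded rules $g_t$ such that, for every vector $b$ independent of the fresh tags, the recursion
$e(t+1)=g_t(Me(t)+b,a,\omega)$, $e(0)=0$, has the following properties.

{\rm(i)} From its last field, each $j\in B$ computes a bounded integer $s_j$.
Outside a set of expected density at most $n^{-2}$, we have $s_j=\lfloor z_j+\omega_j\rfloor$ with a fresh tag $\omega$.

{\rm(ii)} Given the disorder and the old tags, the law of $(e,B,s)$ does not depend on $b$.

{\rm(iii)} If the field at a site is changed by an amount $\delta$ determined by the past, the result of the rule changes by at most $C_n|\delta|$ in conditional mean square.}

\pf
A neuron may hold several registers.
Its content is then a residue $y$ modulo the product $Q$ of their sizes, and $Q$ will be determined by the time and the neuron's tags.
Neurons without registers emit $0$.
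Time is divided into cycles of two steps.
At the start of a cycle a neuron knows $y$ and an integer $s$ to be sent; $s=0$ unless it is a sender.
It emits $s+w$, receives a field $u$, emits $w'$, and receives $u'$, where
\begin{equation}
w=[\,y-s+Q\omega\,],\qquad w'=[\,Q\omega-u+Q\omega'\,].
\end{equation}
Here $\omega,\omega'$ are fresh, and $[\,\cdot\,]$ is the representative modulo $Q$ in $[-Q/2,Q/2)$.
Since $M=I+H$, the vector $b$ cancels:
\begin{equation}
Q\omega'-u'\equiv y+r\pmod Q,\qquad r=H(s+w-w'). \label{eq:echo}
\end{equation}
The rounding $v\mapsto\lfloor v+1/4+\omega''/2\rfloor$, with $\omega''$ fresh, recovers both $y$ and $r$ at every site with $|r|<1/4$.
Each of $w,w'$ has, given its past, independent entries that are uniform on their intervals.
By eq.~(\ref{eq:echo}), all contents are functions of these entries, the other tags and the disorder, without reference to $b$.
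This gives (ii).
Every jump in the dependence on the field will be displaced by a fresh tag, which gives (iii).

We now define recursively a routine ${\rm load}(z,c)$.
It draws a fresh set $B$ of density $1/n$, gives each member a register of bounded size, and fills it with an integer $s_j$.
The ideal value is $s_j^0=\lfloor z_j+\omega_j\rfloor$, and $s=s^0=0$ off $B$.
At depth zero $s_j^0$ is computed directly.
Otherwise $z$ has the form of eq.~(\ref{eq:nested}).
Put $R=n^{2c+2}$ and $Q_0=(2R+1)^m$.
We split $B$ by fresh tags into $Q_0^2$ equally likely pieces and treat them in turn.

The members of the current piece receive $m$ counters of size $2R+1$, initially zero.
For each $l\le m$ we repeat the following $R$ times.
We call ${\rm load}(z_l,c')$ and run one cycle in which the loaded integers are sent.
We add $\lfloor r+\omega\rfloor$, with $\omega$ fresh, to counter $l$, and release the registers of the senders.
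After these repetitions, each member $j$ of the piece evaluates $\varphi$ with $(Hz_l)_j$ replaced by $n/R$ times counter $l$.
It adds $\omega_j$, takes the integer part as $s_j$, and releases its counters.
The number $mRQ_0^2$ of subcalls is polynomial in $n$ and does not depend on $c'$.
So we can choose $c'$ with
\begin{equation}
mRQ_0^2\,n^{-c'/2}\le n^{-c-1}. \label{eq:cprime}
\end{equation}

Call a neuron {\it spoiled} if $s_j\ne s_j^0$, or if $|r_j|\ge1/4$ in some cycle of the routine.
We show by induction on depth that, wherever the routine is called, the spoiled neurons have expected density at most $n^{-c}$ for large $n$.
Then $c=2$ gives (i).

At any time there is at most one open call at each level of the recursion, and their sets are independent.
A piece has density $1/(nQ_0^2)$, so each level multiplies $\E Q^2$ by $1+O(1/n)$.
Thus, given the disorder and the old tags, each of $w,w'$ has independent bounded centered entries of variance $O(1/n)$.
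In a cycle that sends $z_l$, the ideal vector $s^0$ of the subcall has independent bounded entries with means $z_l/n$ and variances $O(1/n)$.
Put $r^0=H(s^0+w-w')$.
By Bernstein's inequality and $\max|H_{ij}|\to0$, an entry of $r^0-Hz_l/n$ exceeds $1/16$ in modulus with probability at most $Ce^{-n/C}$.
By Lemma 1, $Hz_l$ has bounded moments.
So the expected density of $\{|r^0|>1/8\}$ decays faster than every power of $n$.

The induction hypothesis gives $\E\|r-r^0\|^2\le Cn^{-c'}$.
Hence, in this cycle, the sites with $|r|\ge1/4$ or $\lfloor r+\omega\rfloor\ne\lfloor r^0+\omega\rfloor$ have expected density $O(n^{-c'/2})$.
By eq.~(\ref{eq:cprime}), these sites and those spoiled in subcalls contribute $O(n^{-c-1})$ in total.

Finally, consider a member $j$ of a piece.
Each ideal increment $\lfloor r_j^0+\omega\rfloor$ has bounded variance, and it has mean $(Hz_l)_j/n$ given all earlier repetitions.
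The ideal estimate of $(Hz_l)_j$ therefore has root-mean-square error $O(n/\sqrt R)=O(n^{-c})$.
Since $\varphi$ is Lipschitz, this error changes $s_j$ with probability $O(n^{-c})$.
As $B$ has density $1/n$, it contributes another $O(n^{-c-1})$.
\eop

The density in Lemma 2 shrinks as $z$ becomes more complicated.
We next reach a density that does not.
In the following two lemmas, $q_0$ is a sufficiently small constant depending only on the constants of Lemma 1.
The set $A$ is decided by the tags, independently at each site, and has density at most $q_0/2$.
The vector $d\in\cC$ equals $\pm1$ on $A$ and $0$ elsewhere.
We put $H_A=P_AHP_A$ and $\gamma=10^{-3}$, and take $q_0$ so small that $\|H_A\|\le\gamma$.
The first step is to raise the amplitude of those bits that suffer large crosstalk.

\head{Lemma 3}
{\it For every $\eta>0$ there are $K$ and $x^*\in\cC$, supported on $A$, such that $x_i^*/d_i\in\{1,2,4,\ldots,2^K\}$ on $A$ and
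$\|(|H_Ax^*|-\gamma|x^*|)_+\|_*\le\eta$.}

\pf
Let $x^0=d$, $b^k=H_Ax^k$ and $\gamma_k=\gamma(1-2^{-k-1})$.
On $A$, let $x^{k+1}/d$ be the smallest power of two that is at least $|x^k|$ and at least $|b^k|/\gamma_k+2^{-k-3}\omega$, with $\omega$ fresh.
Then $x^{k+1}\in\cC$ and $|b^k|\le\gamma_k|x^{k+1}|$.
Put $\Delta^k=x^{k+1}-x^k$ and $\delta_k=\|\Delta^k\|$.
We have $|\Delta^0|\le C|b^0|$, so $\delta_0\le C\sqrt{q_0}$.

At a site with $\Delta^{k+1}\ne0$ we have $|b^{k+1}|>(\gamma_k+\gamma2^{-k-3})|x^{k+1}|$.
There, $|b^{k+1}|\le2^{k+3}|b^{k+1}-b^k|$ and $|x^{k+2}|\le8|b^{k+1}|/\gamma$.
Thus $|\Delta^{k+1}|\le C2^k|H_A\Delta^k|$ sitewise, and $\delta_{k+1}\le C2^k\delta_k$.
Since $\Delta^k$ is integer valued, its support has density at most $\delta_k^2$.
Equation (\ref{eq:ripM}) now gives
\[
\delta_{k+1}\le C2^k(\delta_k^2+\delta_{k+1}^2)^{1/3}\delta_k\le C4^k\delta_k^{5/3}.
\]
For small $q_0$, induction yields $\delta_k\le8^{-k}\delta_0$.
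Also $|H_Ax^{k+1}|\le\gamma|x^{k+1}|+|H_A\Delta^k|$.
We take $k$ large and truncate $x^{k+1}$ at a large power of two, using eq.~(\ref{eq:ui}).
\eop

\head{Lemma 4}
{\it The vector $d$ belongs to $\cR$.}

\pf
Fix $\eta$ and take $x^*$ from Lemma 3.
Let $\cN$ be a nearest-point map onto the alphabet $\{\pm1,\pm2,\pm4,\ldots,\pm2^K\}$, which has $K_0=2K+2$ letters.
Put $\delta_0=1/(100K_0)$.
We shall choose, in this order, a nested $z$ close to $x^*$, a large $n$, a large $\ell$, and a small $W>0$.
Put $\rho=W^{3/2}$.
The symbols $O$ and $o$ refer to $W\to0$, and they are uniform over the rounds defined below.

The state of the network is $x+We$.
Here $x$ takes values in the alphabet on $A$ and vanishes elsewhere, and initially $x=1$ on $A$ and $e=0$.
From its field $u=M(x+We)$, each neuron of $A$ updates $x$ to $\cN(u+\zeta)$.
The number $\zeta$ is a deterministic bias plus a fresh uniform variable in $[-\delta_0,\delta_0]$.
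We run $\lceil\ell/\rho\rceil$ rounds, each with three parts.

{\it Shaking} lasts $2K_0$ steps with $e=0$.
The biases are $\frac15(1-\frac t{2K_0})$ for $t=0,\ldots,K_0-1$, followed by their negatives in the same order.
During {\it evaluation} the bias is zero, and $e$ follows the rules of Lemma 2, applied to $u/W$ with new tags.
In its last step $e$ is reset to zero and {\it overwriting} takes place: each $i\in B\cap A$, with probability $n\rho$, replaces its updated $x_i$ by $\hat x_i=\cN(s_i)$.
All these operations are rules, so every state lies in $\cR$.

We control $x$ by a Lyapunov function.
Let $\psi(v)=v|v|$.
For distinct letters $v,v'$ we have $|v|\le2|v-v'|$ and $\frac12(v-v')^2\le|\psi(v)-\psi(v')|\le3(v-v')^2$.
Define
\begin{align*}
D(x)&=N^{-1}\textstyle\sum_i|\psi(x_i)-\psi(x_i^*)|,\\
V(x)&=D(x)-20\langle x,Hx\rangle+20\langle x^*,Hx^*\rangle .
\end{align*}
Put $y=x-x^*$ and $\eta_1=\|(|H_Ax^*|-\gamma|x^*|)_+\|$.
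Then $\|y\|^2\le2D$, $|\langle y,Hy\rangle|\le\gamma\|y\|^2$, and $|\langle Hx^*,y\rangle|\le2\gamma\|y\|^2+\eta_1\|y\|$.
So, with an absolute constant $C_0$,
\begin{align}
|V-D|&\le D/2+C_0\eta_1^2, \label{eq:VD}\\
-D+40\langle Hx,y\rangle&\le-V/3+C_0\eta_1^2. \label{eq:drift}
\end{align}

Let $\Delta$ be the change of $x$ in an ordinary update.
The nearest-point property gives $(Hx+WMe+\zeta)_i\Delta_i\ge\Delta_i^2/2$.
Since $|\zeta|\le1/4$ and $\Delta$ is integer valued, it follows that $\langle Hx,\Delta\rangle\ge\frac3{16}\|\Delta\|^2-4W^2\|Me\|^2$.
The term $D$ grows by at most $3\|\Delta\|^2$.
Therefore
\begin{equation}
V(x+\Delta)-V(x)\le-\|\Delta\|^2+O(W^2). \label{eq:lyap}
\end{equation}
Given everything before it, overwriting changes $V$ on average by
\begin{equation}
\frac{n\rho}N\sum_{i\in B\cap A}\Bigl\{|\psi(\hat x_i)-\psi(x_i^*)|-|\psi(x_i)-\psi(x_i^*)|-40(Hx)_i(\hat x_i-x_i)\Bigr\}+O(\rho^2), \label{eq:over}
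\end{equation}
where we used $\max|H_{ii}|\to0$.
This is $O(\rho)$, and $V$ is bounded.
By eq.~(\ref{eq:lyap}), the expected sum of $\|\Delta\|^2$ over all ordinary updates is $O(1)$.
Call a round {\it quiet} if this sum over its shaking part is at most $W^{4/3}$.
The expected number of other rounds is $O(W^{-4/3})=o(1/\rho)$.

We claim that quiet shaking leaves almost every neuron with a margin.
Let $v$ be an integer vector supported on $A$, and let $F=\{|H_Av|>\delta_0\}$.
Then $|F|\le C\|v\|^2$, and eq.~(\ref{eq:ripM}) improves this to
\[
\delta_0^2|F|\le\|P_FHv\|^2\le C\|v\|^{10/3}.
\]
So in a quiet round, $(Hx)_i$ stays within $\delta_0$ of its initial value $\pi_i$ throughout the shaking, except on a subset of $A$ of density $O(W^{20/9})=o(W^2)$.

Take a neuron outside this subset, and suppose $\pi_i\ge0$.
Its push $(Hx)_i+\zeta_i$ exceeds $-1/2$, so it never moves down.
It moves up at most $K_0-1$ times, so it rests at one of the first $K_0$ steps, under a push of at least $\pi_i+1/10-2\delta_0$.
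Every later bias is smaller by at least $10\delta_0$, so every later push is smaller and the neuron does not move again.
The case $\pi_i<0$ is symmetric, using the second half of the shaking.
Let $\bar x$ be the state after shaking.
For all these neurons,
\begin{equation}
\cN((M\bar x)_i+v)=\bar x_i\quad\mbox{whenever }|v|\le1/20+\delta_0. \label{eq:margin}
\end{equation}

Now compare the evaluation with the ideal run $\bar e,\bar s$ of Lemma 2 that has the same tags and the constant field $b=M\bar x/W$.
We claim that, in mean square on the event that the round is quiet,
\[
\|x(t)-\bar x\|=o(W),\qquad\|e(t)-\bar e(t)\|=o(1).
\]
Suppose this holds at time $t$.
Then $u/W=b+M\bar e(t)+o(1)$, and (iii) gives the second estimate at time $t+1$.
By (ii), $M\bar e(t)$ has the law of a fixed element of $\cC$.
By eq.~(\ref{eq:ui}) and Chebyshev's inequality, the sites with $|u-M\bar x|>1/20$ have expected density $o(W^2)$.
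Equation (\ref{eq:margin}) then gives the first estimate at time $t+1$.
This proves the claim, and also that $s=\bar s$ outside a set of expected density $o(1)$.

In a quiet round we may therefore replace $x$ by $\bar x$ and $s$ by $\bar s$ in eq.~(\ref{eq:over}), at a cost $o(\rho)$.
The set $B$ is independent of $\bar x$, of $x^*$ and of quietness.
By (i), the set $\{i\in B:\bar s_i\ne x_i^*\}$ has expected density at most $n^{-1}(\|z-x^*\|_*+n^{-1})$.
By the Cauchy--Schwarz inequality, replacing $\hat x$ by $x^*$ costs at most $\rho\,C_K(\|z-x^*\|_*+n^{-1})^{1/2}$.
We choose $z$ and $n$ so that this is below $\rho\eta^2$.
Averaging over $B$ turns what remains into $\rho$ times the left side of eq.~(\ref{eq:drift}), evaluated at $\bar x$.
Writing $V_r=\E V(\bar x)$ for round $r$, we obtain
\[
V_{r+1}\le(1-\rho/3)V_r+\rho\{(C_0+1)\eta^2+o(1)\}+O(\rho)\Pr(\mbox{round $r$ is not quiet}).
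\]
The last $V_r$ is thus at most $C_Ke^{-\ell/3}+3(C_0+1)\eta^2+o(1)$.
For large $\ell$ and small $W$, eq.~(\ref{eq:VD}) gives $\|\bar x-x^*\|_*\le C\eta$ with an absolute constant.
Let $\clip$ denote truncation to $[-1,1]$.
Then $\clip\bar x\in\cR$ is within $C\eta$ of $\clip x^*=d$, and $\eta$ was arbitrary.
\eop

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~
\bigskip

A fixed number of bits per neuron of the network amounts to order $1/q$ digits per neuron on a set of density $q$.
The next lemma performs this packing.

\head{Lemma 5}
{\it There is $c_0>0$ such that the following holds for small $q$.
Let $S$ be a fresh set of density $q$, and let $v\in\cC$ be supported on $S$ with $\|v\|\le1$.
Then some $v'\in\cR$ supported on $S$ satisfies $\|v-v'\|_*\le2^{-\lfloor c_0/q\rfloor}$.}

\pf
Let $R$ and $C_1$ be large constants.
Put $q'=C_1q$, $c_0=q_0/(2C_1)$, $m=\lfloor c_0/q\rfloor$ and $r_0=v$.
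For $0\le j<m$, let $U_j=S\cup A_0\cup\cdots\cup A_{j-1}$, and let $A_j$ be a fresh set of density $q'$ with $U_j$ removed.
On $A_j$, choose $d_i=\pm1$ by a fresh tag, with conditional mean $\clip(2^j(Mr_j)_i/R)$.
Define
\[
r_{j+1}=r_j-\frac{R2^{-j}}{\kappa q'}P_SMP_{A_j}d .
\]
We show that $\|r_j\|\le2^{-j}$ with probability tending to one.
Assume it for $j$, and put $y=P_{S^c}Mr_j$.
By eq.~(\ref{eq:ripM}),
\[
P_SMy=P_SM^2r_j-(P_SMP_S)^2r_j=\kappa r_j+O(q^{1/3}2^{-j}).
\]
The conditional mean of $r_j-r_{j+1}$ is $\kappa^{-1}P_SMy'$, where $y'$ is $y$ truncated at $R2^{-j}$ and set to zero on $U_j$.
The vectors $y$ and $y'$ differ only on a set $F\subset S^c$ of density at most $q_0+C/R^2$.
Hence
\[
\|y-y'\|\le\|P_FHr_j\|\le C(q_0+R^{-2}+q)^{1/3}2^{-j}.
\]
For small $q_0$ and $q$ and large $R$, the conditional mean of $r_{j+1}$ has norm at most $2^{-j}/4$.

The centered part $\chi$ of $P_{A_j}d$ has conditionally independent bounded entries of variance at most $q'$.
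So $\|P_SM\chi\|^2$ has mean at most $q'N^{-1}\tr(P_SM^2)\le Cqq'$.
Being a normalized quadratic form with a bounded matrix, it has variance $O(1/N)$.
The fluctuation of $r_{j+1}$ is therefore at most $CR2^{-j}/\sqrt{C_1}\le2^{-j}/4$, with probability tending to one, if $C_1$ is large.
This completes the induction.

The set $A=\bigcup_jA_j$ has density at most $mq'\le q_0/2$, and $d\in\cC$ if we put $d=0$ off $A$.
Lemma 4 gives $d\in\cR$.
The vector $v'=v-r_m$ is obtained from $d$ by a sitewise scaling, one multiplication by $M$, and restriction to $S$.
Hence $v'\in\cR$.
\eop

We now let the set $S$ carry its content through another program.
Fix a program with states $x^0(0),\ldots,x^0(\tau+1)$, and then draw a fresh set $S$ of density $q$.
Constants written $C_\tau$ may depend on this program but not on $q$.
For $v$ supported on $S$, define the {\it modified run} by $x(0)=v$ and
\begin{equation}
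x(t+1)=q^{-1}P_SMx(t)+P_{S^c}f_t(Mx(t),a,\omega)\qquad(t<\tau). \label{eq:mod}
\end{equation}
The large gain makes the direct echo dominate every path through the other neurons.

\head{Lemma 6}
{\it For small $q$ and every $w$ supported on $S$, there is a unique $v=v(w)$ with $P_Sx(\tau)=w$.
If $w\in\cC$, then $v(w)\in\cC$.
Writing $x(\tau)=w+\Psi(w)$, we have
\begin{gather*}
\|v(w)\|\le C_\tau(1+\|w\|),\qquad\|\Psi(0)-x^0(\tau)\|_*\le C_\tau\sqrt q,\\
\|\Psi(w)-\Psi(w')\|\le C_\tau q\|w-w'\| .
\end{gather*}
The map $v\mapsto x(\tau)$ has Lipschitz constant at most $C_\tau q^{-\tau}$.}

\pf
For two modified runs put $\delta(t)=q^t(x(t)-x'(t))$.
Then $P_S\delta(t+1)=P_SM\delta(t)$ and $\|P_{S^c}\delta(t+1)\|\le C_\tau q\|\delta(t)\|$.
With eq.~(\ref{eq:ripM}), induction gives
\[
\|P_S\delta(t)-\delta(0)\|\le C_\tau q^{1/3}\|\delta(0)\|,\qquad\|P_{S^c}\delta(t)\|\le C_\tau q\|\delta(0)\|.
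\]
For small $q$, the map $v\mapsto v-q^\tau(P_Sx(\tau)-w)$ is thus a contraction with ratio at most $1/2$.
Its fixed point is $v(w)$.
Its iterates from $0$ lie in $\cC$ if $w$ does, and so does their limit.
We also obtain $\|v(w)-v(w')\|\le2q^\tau\|w-w'\|$ and the two stated Lipschitz bounds.

It remains to treat $w=0$.
Put $Y=\max_{t\le\tau}\|P_Sx(t)\|$, $E_t=\|P_{S^c}x(t)-x^0(t)\|$, and
\[
g=\sum_{t\le\tau}\bigl(\|P_Sx^0(t)\|+\|P_SMx^0(t)\|\bigr).
\]
Then $g\le C_\tau$, and $\E g^2\le C_\tau q$ because $S$ is fresh.
Inverting $P_SMP_S$ in eq.~(\ref{eq:mod}) gives $\|P_Sx(t)\|\le2(qY+g+CE_t)$ for $t<\tau$.
Also $E_0=0$ and $E_{t+1}\le g+C_\tau(E_t+\|P_Sx(t)\|)$.
Hence $Y+E_\tau\le C_\tau(qY+g)$, and so $Y+E_\tau\le C_\tau g$ for small $q$.
\eop

Carrying the content costs only $O(\tau\log(1/q))$ digits per neuron, while Lemma 5 supplies $c_0/q$.
However long the other program is, a sparse enough carrier therefore arrives with nearly all its digits.

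\head{Lemma 7}
{\it We have $\cR=\cC$.}

\pf
By truncation and scaling, it suffices to treat $z\in\cC$ with $|z_i|\le1$.
Fix $\varepsilon\in(0,1)$ and a program with final state $y=x^0(\tau+1)$.
We shall construct $y'\in\cR$, depending on $q$, with
\begin{equation}
\limsup_{q\to0}\|y'-z\|_*^2\le(1-c)\|y-z\|_*^2+Cc\varepsilon,\qquad c=1-e^{-\varepsilon c_0/2}. \label{eq:improve}
\end{equation}
Here $C$ depends neither on the program nor on $\varepsilon$.
Taking the infimum over programs then shows that the squared distance from $z$ to $\cR$ is at most $C\varepsilon$, which proves the lemma.

Take $S$ and $\Psi$ from Lemma 6.
Put $n=\lfloor c_0/(2q)\rfloor$, $h_j=q2^{-j}$, $w_0=0$ and $u^j=M(w_j+\Psi(w_j))$.
For $j=1,\ldots,n$, let $B_j$ be a fresh set of density $\varepsilon q$ with $S$ removed.
On $B_j$ define, with a fresh tag,
\begin{equation}
t_i^j=4\lfloor s_i+\omega_i\rfloor-4s_i,\qquad s_i=\tfrac14\bigl(u_i^{j-1}/h_j-z_i\bigr), \label{eq:lift}
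\end{equation}
and put $t_i^j=0$ elsewhere.
Then set
\[
w_j=w_{j-1}+\frac{h_j}{\kappa q}P_SMt^j .
\]
On $B_j$ we have $u^{j-1}/h_j+t^j\equiv z\pmod4$.
Given the past, the entries of $t^j$ are independent and centered.
They are bounded by $4$ and have second moments at most $16\varepsilon q$.
It follows that $w_j\in\cC$, $\|w_n\|\le C$ and $\|w_n-w_{j-1}\|_*\le Ch_j$.

Let $\chi$ be the triangle wave of period $4$ that is the identity on $[-1,1]$; it is $1$-Lipschitz.
Say that $i$ is {\it served by} $j$ if $B_j$ is the first of the sets that contains it.
The probability of being served tends to $c$ as $q\to0$.
With $Y=MP_SM$ we have
\begin{equation}
u^n=u^{j-1}+\sum_{l\ge j}\frac{h_l}{\kappa q}Yt^l+M\bigl(\Psi(w_n)-\Psi(w_{j-1})\bigr). \label{eq:un}
\end{equation}
Condition on $i$ being served by $j$.
Since $i\notin S$, the entry $Y_{ii}=\sum_{k\in S}M_{ik}^2$ tends to $\kappa q$ in mean square, by eq.~(\ref{eq:ripM}).
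So the term containing $t_i^j$ contributes $h_jt_i^j$ to $u_i^n$.
The other terms of the sum are centered and orthogonal.
Their total mean square is at most
\[
\sum_{l\ge j}\frac{16\varepsilon q\,h_l^2}{\kappa^2q^2}\,\E(Y^2)_{ii}\le C\varepsilon h_j^2,
\]
because $(Y^2)_{ii}\le CY_{ii}$.
For the last term of eq.~(\ref{eq:un}), Lemma 6 gives
\[
\sum_jh_j^{-2}\|M(\Psi(w_n)-\Psi(w_{j-1}))\|_*^2\le C_\tau nq^2\to0 .
\]
Thus, if each served neuron outputs $\chi(u_i^n/h_j)$, the served neurons contribute at most $Cc\varepsilon$ to the limiting squared error.
Lemma 6 also gives $\|u^n-Mx^0(\tau)\|_*\to0$.
Being served is independent of $y$ and $z$.
So, if the other neurons output $f_\tau(u_i^n,a_i,\omega_i)$, they contribute at most $(1-c)\|y-z\|_*^2$ in the limit.

It remains to produce the field $u^n$.
Since $\|v(w_n)\|\le C_\tau$, Lemma 5 gives $v'\in\cR$, supported on $S$, with $\|v'-v(w_n)\|_*\le C_\tau4^{-n}$.
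The modified run from $v'$ stays in $\cR$.
Its last field differs from $u^n$ by at most $C_\tau q^{-\tau}4^{-n}$, which is $o(h_n)$ as $q\to0$.
Applying the output rule above to that field gives $y'\in\cR$ satisfying eq.~(\ref{eq:improve}).
\eop

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~
\bigskip

We finally pass from one vector to a trajectory, and from a program to a single transfer function.

\pf[Proof of the theorem]
Let $x,y\in\cC$ and $\eta>0$.
We claim that there are $x'\in\cC$ and a Lipschitz function $g$ with
\[
\|x'-x\|_*\le\eta,\qquad\|g(Jx')-y\|_*\le\eta .
\]
We may assume $|y_i|\le1$.
The limiting spectral law has no atom at $0$, so there is a polynomial $\pi$ for which $\lim N^{-1}\tr(J\pi(J)-I)^2$ is as small as we wish.
As in eq.~(\ref{eq:lift}), choose $t$ with conditionally independent centered entries, $|t_i|\le4$, such that $Jx/h+t\equiv y\pmod4$.
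Put $x'=x+h\pi(J)t$.
Then $Jx'/h\equiv y+(J\pi(J)-I)t$.
So $g(u)=\chi(u/h)$ works when $h$ is small.

We apply this claim backwards, starting from $z(L)$.
At each stage $x$ is $z(s)$, $y$ is the vector already chosen for time $s+1$, and $\eta$ is small relative to the Lipschitz constants already chosen.
The vector chosen for $s=0$ is approximated by a program, by Lemma 7.
Each step of a program is three steps with $J$, two of them linear.
We thus obtain a Lipschitz recursion $x(t+1)=f_t(Jx(t),a,\omega)$, $x(0)=0$, in which $x(T+s)$ is as close to $z(s)$ as we wish.

At arbitrarily small cost we make three changes.
We truncate each $f_t$ so that it is bounded.
We add a fresh random sign of small amplitude to each output.
We discretize $(a_i,\omega_i)$, so that $f_t$ depends on it only through a type $k_i$ in a finite set of integers.
By eq.~(\ref{eq:rip}), $\sum_jJ_{ij}^2\to\alpha$ and $\max|J_{ij}|\to0$.
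The central limit theorem for the added signs therefore gives
\begin{equation}
\Pr\bigl(|(Jx(t))_i|\le r\bigr)\le Cr\qquad(t\ge1). \label{eq:anti}
\end{equation}

Time is now encoded in the magnitude of the field.
Let $T'=T+L$, let $\Lambda$ be large, and put $\Lambda_t=\Lambda^{4^{-t}}$.
Define $\lambda_{T'}=1$ and $\lambda_t=\lambda_{t+1}/\Lambda_t$, and put $r_t=\lambda_t\Lambda_t^{1/2}$ and $r_{-1}=0$.
For each type $k$ define
\[
F_k(u)=\lambda_{t+1}f_t(u/\lambda_t,k)\qquad(2r_{t-1}\le|u|\le r_t,\ \ 0\le t<T').
\]
Put $F_k(u)=0$ for $|u|\ge2r_{T'-1}$, and interpolate linearly in the gaps.
With $\Theta=5r_{T'-1}$, set
\begin{equation}
f(u)=\sum_kF_k(u-k\Theta),\qquad\theta_i=k_i\Theta .
\end{equation}
In the units of time $t$, the rule of a neuron of type $k$ is $y\mapsto f(k\Theta+\lambda_ty)/\lambda_{t+1}$.
The first step is exact.
For $t\ge1$, this rule equals $f_t(y,k)$ on the window $2\Lambda_{t-1}^{-1/2}\le|y|\le\Lambda_t^{1/2}$.
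Below the window it is bounded by $C$.
Above the window it is bounded by
\[
C/\lambda_{t+1}\le C\prod_{s>t}\Lambda_s\le C\Lambda_t^{1/2}\le C|y| .
\]
These constants do not depend on $\Lambda$.

Suppose that $\|\sigma(t)/\lambda_t-x(t)\|_*\to0$ as $\Lambda\to\infty$.
By eqs.~(\ref{eq:anti}) and (\ref{eq:ui}), the sites outside the window have vanishing density and make a vanishing contribution in mean square.
So the same convergence holds at time $t+1$, and hence up to time $T'$.
We fix a large $\Lambda$.
The function $f$ is Lipschitz, so a fine mollification changes the first $T'$ steps arbitrarily little.
If $a_i=\pm1$, we number the types as $k_i=2k'(\omega_i)+(a_i+1)/2$, which gives the additive form of $\theta_i$.
\eop

\pf[Proof of the corollary]
Let $\Pi$ be the orthogonal projection onto the kernel of $X$.
Put $Y=I-\Pi/(1-\alpha)$, so that $Y\xi^1=\xi^1$.
Because of the spectral gap for $\alpha<1$, fixed polynomials in $J$ approximate $\Pi$ in norm to any accuracy, with probability tending to one.
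Also $N^{-1}\tr Y\to0$.
Lemma 1, applied to one such polynomial, gives $s_0>0$ such that $\|P_EYP_E\|\le1/4$ whenever $|E|\le s_0$, again with probability tending to one.

Iterate $x\mapsto\clip(2Yx)$ from $x=a$, and let $y=x-\xi^1$ be the error.
The next error $y'$ vanishes where $|Yy|\le1/2$, and $|y'|\le2|Yy|$ everywhere.
So its support has density at most $4\|Y\|^2\|y\|^2$.
As long as the supports of $y$ and $y'$ have total density at most $s_0$, we have $\|y'\|\le\|y\|/2$.
If $m_0$ exceeds some $m_*(\alpha)<1$, this condition holds at the first step, and then at every step by induction.

We stop after finitely many steps and replace $\Pi$ by an accurate polynomial.
This gives a bounded first-order vector arbitrarily close to $\xi^1$ in mean square.
We apply the theorem with every $z(s)$ equal to this vector.
A site with the wrong sign contributes at least $1$ to the squared error.
\eop

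We can now return to the GFA and the SND.
In the effective single-site equation of ref.~\citen{Mimura}, the reaction term has the kernel $\Gamma=\alpha(I-G)^{-1}G$, where $G$ is the response matrix.
After two linear steps whose gains have product $1/\alpha$, its entry $\Gamma(t,t-2)$ equals one.
This is the identity part of $M=I+H$, on which every register above is built.
The term that the SND omits is thus sufficient, by itself, to replace all the memory of a first-order algorithm.
In particular, a Lipschitz network that subtracts its reaction term with deterministic coefficients is a first-order algorithm, so its trajectory is reproduced by a network that subtracts nothing.
With the matched-filter input in eq.~(\ref{eq:input}), the same holds for any fixed number of stages of the AMP detector for CDMA, at every load and noise level.

In summary, we proved that the continuous Hopfield model with parallel dynamics can reproduce any fixed-length first-order algorithm, provided that the transfer function and static fields depending on the local input and on private randomness may be chosen.
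A lower bound on the error that holds for all such networks must therefore hold for all first-order algorithms, including AMP.
A good cue held in the field can be corrected at every $\alpha<1$.
This is not a statement about attractors, so it is not directly comparable with the capacities quoted for Morita's model.
The reproduction lasts for a prescribed finite time, and the delay and the oscillation of $f$ produced by the proof are enormous.
We have not treated the case $\theta=0$, in which the cue is only an initial state.
Nor does the proof cover Sherrington--Kirkpatrick couplings, for which $m_3=0$.

\end{document}
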